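\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Vertex energy, the Shapley value and the core of the graph energy game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arizmendi and Arizmendi proved that the vertex energy belongs to the core of the graph energy game, and conjectured the same for the Shapley value. We strengthen their theorem. The vertex energy satisfies the core inequalities even when players are taken with multiplicities, and it is the only efficient payoff that does. Every core payoff of the $k$-fold blow-up of a graph agrees with it up to a relative error $(\sqrt k-\sqrt{k-1})^2$, which is optimal. We also disprove the conjecture and settle its Schatten version: for real $p\geq1$, the Shapley value is in the core of the $p$-energy game of every graph if and only if $p$ is an even integer. For $p=1$, the Shapley value still pays every coalition at least $0.607$ times its value, and every pair of adjacent vertices at least $3/4$ of its value. The constant $3/4$ is optimal.
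\end{abstract}

\maketitle

\section{Introduction}

In this work we study which ways of dividing the energy of a graph among its vertices are stable in the sense of cooperative game theory.

The energy $\En(G)$ of a graph $G$ is the trace of $|A|$, where $A$ is its adjacency matrix. The energy of a vertex $v$, introduced in \cite{AJ}, is the diagonal entry $\En_G(v)=|A|_{vv}$. In the \emph{graph energy game} of G.~Arizmendi and O.~Arizmendi \cite{AA}, a set $S$ of vertices is worth the energy of the induced subgraph $G[S]$. The main theorem of \cite{AA} places the vertex energy in the core, that is,
\begin{equation}\label{old}
\En(G[S])\leq\sum_{v\in S}\En_G(v)\qquad\text{for all }S.
\end{equation}
The same is shown there for the $p$-energy $\Tr|A|^p$, $p\geq1$. For the Shapley value, membership in the core is proved when $p=2$ and conjectured when $p=1$ \cite[Conjecture 3.10]{AA}.

Related inequalities have appeared since. The change of the vertex energy when graphs are joined is studied in \cite{AS}, and the loss of energy under vertex deletion in \cite{ER,Ye}. Superadditivity of $p$-energies and its refinements are treated in \cite{AKMP,Lin}. To our knowledge, the position of the vertex energy within the core has not been determined, and the conjecture has remained open.

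Our first result strengthens \eqref{old} to a characterization. If $G[m]$ is obtained by replacing each vertex $v$ with $m_v\geq0$ independent copies, then
$$\En(G[m])\leq\sum_v m_v\,\En_G(v),$$
and no other division of $\En(G)$ has this property. We prove this together with a lower bound (Theorem \ref{weighted}), and we give a version for every $p\geq1$ (Theorem \ref{pweighted}). For $p=1$ the two bounds locate the whole core. If each vertex is replaced with $k$ copies, then \emph{every} core payoff gives each copy of $v$ an amount $x_v$ with
$$|x_v-\En_G(v)|\leq(\sqrt k-\sqrt{k-1})^2\,\En_G(v).$$
The constant is optimal for each $k$ (Theorem \ref{blowup}).

Our second result answers the question on the Shapley value for all $p\geq1$. It belongs to the core of the $p$-energy game of every graph \emph{if and only if $p$ is an even integer} (Theorem \ref{even}). For every other $p\geq1$ it can pay a vertex arbitrarily many times more than any core payoff does. In particular the conjecture is false, and $K_{2,5}$ is already a counterexample.

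We also measure this failure for $p=1$. The Shapley value pays each coalition at least $\frac23-\frac{\sqrt2}{24}=0.607\ldots$ times its value (Theorem \ref{approx}). For two adjacent vertices the best constant is exactly $3/4$ (Theorem \ref{edge}). We do not determine the best constant for general coalitions, which lies between these two numbers.

The paper is organized as follows. Section 2 collects the preliminaries. Section 3 deals with the energy game: we treat coalitions with multiplicities in 3.1, the core of blow-ups in 3.2, and the Shapley value in 3.3. Section 4 deals with the Schatten energy game, with the $p$-energy of a vertex in 4.1 and the Shapley value in 4.2. Section 5 contains two examples, and Section 6 some further questions.

\section{Preliminaries}

\subsection{Graphs and blow-ups}

Graphs $G=(V,E)$ are finite, simple and undirected, and matrices are real. We write $\delta_v$ for the standard basis vectors, $\one_S$ for the indicator vector of $S\subset V$, and $P_S$ for the projection onto the coordinates in $S$. If $A$ is the adjacency matrix of $G$, then $A_S=P_SAP_S$ is that of $G[S]$, padded with zeros.

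For $m\in\mathbb{Z}_{\geq0}^V$, the \emph{blow-up} $G[m]$ has $m_v$ copies of each vertex $v$, and a copy of $u$ is adjacent to a copy of $v$ exactly when $uv\in E$. Its nonzero eigenvalues are those of $D_mAD_m$, where $D_m=\operatorname{diag}(\sqrt{m_v})$. If all $m_v$ equal $k$ we write $G^{(k)}$.

\subsection{Graph energy and vertex energy}

For $p>0$ and $m\in[0,\infty)^V$ we put
$$\En_p(G)=\Tr|A|^p,\qquad \En_{p,G}(v)=(|A|^p)_{vv},\qquad \En_p(G,m)=\Tr|D_mAD_m|^p.$$
The index $p$ is omitted when $p=1$. Thus $\En_p(G,m)=\En_p(G[m])$ for integer $m$. We use the convention $\sgn0=0$.

\subsection{Trace inequalities}

We denote the Schatten norms by $\|\cdot\|_p$, the positive semidefinite order by $\preceq$, and the Moore--Penrose inverse of $K$ by $K^+$. Besides H\"older's inequality we need the following standard facts, see \cite{Bha,HJ}.

\begin{prop}\label{facts}
Let $X,Y$ be symmetric and let $p\geq1$.
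\begin{enumerate}
\item If $-Y\preceq X\preceq Y$, then $\Tr|X|^p\leq\Tr Y^p$.
\item (Araki--Lieb--Thirring) If $X,Y\succeq0$, then $\Tr(YXY)^p\leq\Tr(Y^pX^pY^p)$.
\item If $P$ is an orthogonal projection and $P'=I-P$, then both $\|PXP\|_1+\|P'XP'\|_1$ and $2\|PXP'\|_1$ are at most $\|X\|_1$.
\item If $X\succ0$ and $Y\succeq0$, then $\Tr(X+Y)^{1/2}\leq\Tr X^{1/2}+\frac12\Tr(X^{-1/2}Y)$.
\item If $\left(\begin{smallmatrix}K&c\\c^T&\eta\end{smallmatrix}\right)\succeq0$ with $\eta$ a scalar, then $c$ is in the range of $K$ and $c^TK^+c\leq\eta$.
\end{enumerate}
\end{prop}

For (1), take an orthonormal eigenbasis $(f_i)$ of $X$ and sum the inequalities $|f_i^TXf_i|^p\leq(f_i^TYf_i)^p\leq f_i^TY^pf_i$. Part (4) is the tangent inequality for the concave function $X\mapsto\Tr X^{1/2}$.

\subsection{Cooperative game theory}

The \emph{$p$-energy game} on $G$ has player set $V$ and characteristic function $w(S)=\En_p(G[S])$. For a payoff $x\in\mathbb{R}^V$ write $x(S)=\sum_{v\in S}x_v$. The payoff is \emph{efficient} if $x(V)=w(V)$. It is in the \emph{core} if moreover $x(S)\geq w(S)$ for all $S$.

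The marginal contribution of $v$ at $R\subset V$ is
$$\Delta_v(R)=w(R\cup\{v\})-w(R\setminus\{v\}),$$
which does not depend on whether $v\in R$. The coalition $V\setminus\{v\}$ shows that
\begin{equation}\label{cap}
x_v\leq\Delta_v(V)\qquad\text{for every $x$ in the core.}
\end{equation}

The \emph{Shapley value} $\varphi_v$ is the expected marginal contribution of $v$ to its predecessors in a uniformly random ordering of $V$. It is efficient. Let $R_t$ contain each player independently with probability $t$. Ordering the players by independent uniform arrival times gives Owen's formula \cite{Owen},
\begin{equation}\label{owen}
\varphi_v=\int_0^1\Ex\,\Delta_v(R_t)\,dt.
\end{equation}
A game is \emph{convex} if $w(S\cup T)+w(S\cap T)\geq w(S)+w(T)$ for all $S,T$. The Shapley value of a convex game is in its core \cite{Sha}.

\section{The core of the energy game}

In this section $p=1$, and $e_v=\En_G(v)$. We first extend \eqref{old} and use the extension to locate the core. Then we estimate how far the Shapley value can be from satisfying the core inequalities.

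\subsection{Coalitions with multiplicities}

For an edge $uv$ let $b_{uv}=\sgn(A)_{uv}$, the bond order of H\"uckel theory. We have $|b_{uv}|\leq1$, and $|A|=\sgn(A)A$ gives $e_v=\sum_{u\sim v}b_{uv}$.

\begin{thm}\label{weighted}
For every graph $G$ and every $m\in[0,\infty)^V$,
$$\sum_{v}m_ve_v-\sum_{uv\in E}b_{uv}(\sqrt{m_u}-\sqrt{m_v})^2\ \leq\ \En(G,m)\ \leq\ \sum_vm_ve_v.$$
\end{thm}

\begin{proof}
Let $D=D_m$. Since $-D|A|D\preceq DAD\preceq D|A|D$, Proposition \ref{facts}(1) gives the upper bound. Since $\sgn(A)$ is a contraction,
$$\En(G,m)\geq\Tr(\sgn(A)DAD)=2\sum_{uv\in E}b_{uv}\sqrt{m_um_v}.$$
This equals the stated lower bound, because $\sum_vm_ve_v=\sum_{uv\in E}b_{uv}(m_u+m_v)$.
\end{proof}

For $m=\one_S$ the upper bound is \eqref{old}. For $m$ supported on an edge $uv$ it amounts to the inequality $e_ue_v\geq1$ of \cite{AAR}. For $m=\one_{V\setminus\{v\}}$ the theorem gives
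\begin{equation}\label{marg}
e_v\leq\Delta_v(V)\leq2e_v.
\end{equation}
The left inequality is \cite[Proposition 3.11]{AA}. Since $e_v\leq\sqrt{\deg v}$, the right one refines the bound $2\sqrt{\deg v}$ of \cite{ER}.

\subsection{The core of a blow-up}

Each copy of $v$ in $G^{(k)}$ has vertex energy $e_v$, because $|A\otimes J|=|A|\otimes J$ for the all-ones matrix $J$; see also \cite{HMD}. So $e$ stays in the core of every $G^{(k)}$. We now show that these cores shrink to $e$. The idea of shrinking a core by replicating the players is due to Debreu and Scarf \cite{DS}, and its formulation with fractional coalitions to Aubin \cite{Aubin}. Here we obtain the optimal rate, uniformly over all graphs.

Let $b(S)$ be the sum of $b_{uv}$ over the edges between $S$ and $V\setminus S$. It is at most the number of these edges, and $b(\{v\})=e_v$.

\begin{thm}\label{blowup}
Let $k\geq1$ and $\varepsilon_k=(\sqrt k-\sqrt{k-1})^2$. Every payoff in the core of the energy game on $G^{(k)}$ gives the same amount $x_v$ to all copies of $v$, and
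$$|x(S)-e(S)|\leq\varepsilon_k\,b(S)\qquad\text{for all }S\subset V.$$
In particular $|x_v-e_v|\leq\varepsilon_ke_v$ for all $v$. For each $k$, the constant $\varepsilon_k$ is attained when $G=K_2$.
\end{thm}

\begin{proof}
Call a coalition a transversal if it contains exactly one copy of each vertex. A transversal is worth $\En(G)$, and it belongs to a partition of $G^{(k)}$ into $k$ transversals. As $\En(G^{(k)})=k\En(G)$, a core payoff gives each transversal exactly $\En(G)$. Exchanging one copy of $v$ for another shows that they are paid equally. Also $x(V)=\En(G)=e(V)$.

Consider a coalition with $k$ copies of each vertex in $S$ and $k-1$ copies of each other vertex. Its core inequality and the lower bound of Theorem \ref{weighted} give
$$(k-1)\En(G)+x(S)\geq(k-1)\En(G)+e(S)-\varepsilon_kb(S).$$
Hence $x(S)-e(S)\geq-\varepsilon_kb(S)$. The same inequality for $V\setminus S$ gives $x(S)-e(S)\leq\varepsilon_kb(S)$.

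For $G=K_2$ we have $e=(1,1)$. Take $x=(1+\varepsilon_k,1-\varepsilon_k)$. A coalition with $i$ copies of the first vertex and $j$ of the second is worth $2\sqrt{ij}$, so its surplus is $(\sqrt j-\sqrt i)^2-\varepsilon_k(j-i)$. This is clearly nonnegative if $i\geq j$. If $i<j\leq k$, then $i/j\leq(k-1)/k$, so
$$\frac{\sqrt j-\sqrt i}{\sqrt j+\sqrt i}\geq\frac{\sqrt k-\sqrt{k-1}}{\sqrt k+\sqrt{k-1}}=\varepsilon_k,$$
and the surplus is again nonnegative. Thus $x$ is in the core.
\end{proof}

\begin{cor}
The vertex energy is the only rule which assigns to every graph a payoff in the core of its energy game, and which always pays a copy of $v$ in $G^{(2)}$ what it pays $v$ in $G$.
\end{cor}

\begin{proof}
The vertex energy has both properties. For any such rule, iterate the duplication and apply Theorem \ref{blowup} with $k=2^j\to\infty$.
\end{proof}

\subsection{The Shapley value as a payoff}

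The Shapley value need not be in the core, see Example \ref{K25}. Nevertheless it satisfies all the core inequalities up to a universal factor. The key is the following lower bound for marginal contributions.

\begin{lem}\label{quad}
Let $v\in V$ and $R\subset V$. Put $A_1=A_{R\cup\{v\}}$, $A_0=A_{R\setminus\{v\}}$ and $a=A_1\delta_v$. For all $\xi\in\mathbb{R}^V$ and $s\in[\frac12,1]$,
$$\Delta_v(R)\geq2a^T\xi-\xi^T\bigl(s|A_1|+(1-s)|A_0|\bigr)\xi.$$
\end{lem}

\begin{proof}
The right side is affine in $s$, so it suffices to treat $s=1$ and $s=\frac12$. Let $\eta=|A_1|_{vv}$. Evaluating the quadratic form $|A_1|$ at $\sgn(A_1)\delta_v-\xi$ gives $\eta\geq2a^T\xi-\xi^T|A_1|\xi$. Since $\Delta_v(R)\geq\eta$ by \eqref{marg}, the case $s=1$ follows.

For $s=\frac12$, list $v$ last, drop the zero last coordinate of $a$, and write
$$A_1=\begin{pmatrix}B&a\\a^T&0\end{pmatrix},\qquad|A_1|=\begin{pmatrix}Q&q\\q^T&\eta\end{pmatrix},\qquad K=Q+|B|.$$
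Put $\alpha=a^TK^+a$, $\beta=q^TK^+q$ and $\gamma=a^TK^+q$. We have
$$\begin{pmatrix}K&q\pm a\\(q\pm a)^T&\eta\end{pmatrix}=(|A_1|\pm A_1)+(|A_0|\mp A_0)\succeq0.$$
By Proposition \ref{facts}(5), $a$ and $q$ are in the range of $K$, and
\begin{equation}\label{schur}
\eta-\beta\geq\alpha+2|\gamma|.
\end{equation}

The matrix $L=Q-|B|$ vanishes on $\ker K=\ker Q\cap\ker|B|$. Comparing the upper left blocks of $|A_1|^2=A_1^2$, we find
$$\tfrac12(KL+LK)=Q^2-B^2=aa^T-qq^T.$$
Multiplying by $K^+$ and taking traces gives $\Tr L=\alpha-\beta$. Therefore
$$\Delta_v(R)=\eta+\Tr L=\eta+\alpha-\beta\geq2\alpha+2|\gamma|.$$

Finally write $\xi=(\zeta,\tau)$ with $\tau\in\mathbb{R}$. Maximizing over $\zeta$ and using \eqref{schur},
\begin{align*}
2a^T\zeta-\tfrac12\xi^T(|A_1|+|A_0|)\xi
&=(2a-\tau q)^T\zeta-\tfrac12\zeta^TK\zeta-\tfrac12\eta\tau^2\\
&\leq2\alpha-2\tau\gamma-\tfrac12(\eta-\beta)\tau^2\\
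&\leq2\alpha+|\gamma|(2|\tau|-\tau^2)\leq2\alpha+|\gamma|\leq\Delta_v(R).\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{approx}
For every graph $G$ and every $S\subset V$, the Shapley value of the energy game satisfies
$$\varphi(S)\geq\Bigl(\frac23-\frac{\sqrt2}{24}\Bigr)\En(G[S]).$$
\end{thm}

\begin{proof}
Fix $t\in(0,1)$ and put
$$\psi(t)=\sum_{v\in S}\Ex\,\Delta_v(R_t),\qquad M=\Ex\,|A_{R_t}|,\qquad\kappa=\max\{1,1/(2t)\}.$$
By \eqref{marg}, applied to $G[R_t]$, we have $|A_{R_t}|_{vv}\leq\one_{\{v\in R_t\}}\Delta_v(R_t)$. The two factors on the right are independent, so
\begin{equation}\label{diag}
\Tr(P_SM)\leq t\psi(t).
\end{equation}

Apply Lemma \ref{quad} with $R=R_t$ and $s=\max\{t,\frac12\}$. Note that
$$s|A_1|+(1-s)|A_0|\preceq\kappa\bigl(t|A_1|+(1-t)|A_0|\bigr).$$
The right side has expectation $\kappa M$, and $\Ex\,a=tA\delta_v$. So for every deterministic $\xi$,
$$\Ex\,\Delta_v(R_t)\geq2t\,\delta_v^TA\xi-\kappa\,\xi^TM\xi.$$
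Choose $\xi=\theta U\delta_v$, where $U=\sgn(A_S)$ and $\theta=(\kappa t)^{-1/2}$, and sum over $v\in S$. Since $U=P_SUP_S$ and $U^2\preceq P_S$, inequality \eqref{diag} gives
$$\psi(t)\geq2t\theta\Tr(A_SU)-\kappa\theta^2\Tr(U^2M)\geq2\sqrt{t/\kappa}\;w(S)-\psi(t).$$
Hence $\psi(t)\geq\sqrt{t/\kappa}\;w(S)$. The result follows from \eqref{owen} and
\[\int_0^{1/2}\sqrt2\,t\,dt+\int_{1/2}^1\sqrt t\,dt=\frac23-\frac{\sqrt2}{24}.\qedhere\]
\end{proof}

Two adjacent vertices are worth $2$. For these coalitions we can give the exact constant.

\begin{thm}\label{edge}
In the energy game, $\varphi_u+\varphi_v\geq\frac32$ for every edge $uv$. The constant $\frac32$ cannot be increased, even for connected bipartite graphs.
\end{thm}

\begin{proof}
Condition on $T=R_t\setminus\{u,v\}$. Let $a$, $b$ and $c$ be the increases of $w(T)$ on adding $u$, adding $v$, and adding both. The conditional expectation of $\Delta_u(R_t)+\Delta_v(R_t)$ is
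$$(1-2t)(a+b)+2tc=(2t-1)(2c-a-b)+2(1-t)c.$$
Let $H=G[T\cup\{u,v\}]$. By \eqref{old} we have $c\geq\En_H(u)+\En_H(v)\geq2$. By \eqref{marg} we have $a,b\geq0$ and $(c-b)+(c-a)\geq\En_H(u)+\En_H(v)\geq2$. So the first expression is at least $4t$ when $t\leq\frac12$, and the second is at least $2$ when $t\geq\frac12$. Integrating gives $\varphi_u+\varphi_v\geq\frac32$. Optimality is proved in Example \ref{sharp}.
\end{proof}

\section{The Schatten energy game}

We now fix a real number $p\geq1$. In this section $w$, $\Delta$ and $\varphi$ refer to the $p$-energy game.

\subsection{The $p$-energy of a vertex}

The case $m=\one_S$ of the next theorem is \cite[Theorem 4.9]{AA}.

\begin{thm}\label{pweighted}
For every graph $G$, the vector $x_v=\En_{p,G}(v)$ is the unique efficient payoff such that
\begin{equation}\label{pcore}
\En_p(G[m])\leq\sum_vm_v^p\,x_v\qquad\text{for all }m\in\mathbb{Z}_{\geq0}^V.
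\end{equation}
Moreover,
\begin{equation}\label{pmarg}
\En_{p,G}(v)\leq\Delta_v(V)\leq2p\,\En_{p,G}(v).
\end{equation}
\end{thm}

\begin{proof}
With $D=D_m$, parts (1) and (2) of Proposition \ref{facts} give
$$\Tr|DAD|^p\leq\Tr(D|A|D)^p\leq\Tr(D^p|A|^pD^p)=\sum_vm_v^p\,\En_{p,G}(v).$$
This proves \eqref{pcore}, and $m=\one_{V\setminus\{v\}}$ gives the left half of \eqref{pmarg}.

Let $B=\sgn(A)|A|^{p-1}$, with $B=\sgn(A)$ if $p=1$. The inequalities of H\"older and Young give $p\Tr(BX)\leq\Tr|X|^p+(p-1)\Tr|A|^p$ for symmetric $X$. Equivalently, $\Tr|X|^p\geq\Tr|A|^p+p\Tr(B(X-A))$. Let $m_v=s^2$ with $s\geq0$, and let $m_u=1$ for $u\neq v$. Then $D_mAD_m-A=(s-1)(\delta_v\delta_v^TA+A\delta_v\delta_v^T)$, so
\begin{equation}\label{tangent}
\En_p(G,m)\geq\En_p(G)+2p(s-1)\En_{p,G}(v).
\end{equation}
The case $s=0$ is the right half of \eqref{pmarg}.

Suppose that $x$ is efficient and satisfies \eqref{pcore}. By homogeneity and continuity, $\En_p(G,m)\leq\sum_um_u^px_u$ for all real $m\geq0$. Together with \eqref{tangent} this gives $2p(s-1)\En_{p,G}(v)\leq(s^{2p}-1)x_v$. Dividing by $s-1$ and letting $s\to1$ from both sides yields $x_v=\En_{p,G}(v)$.
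\end{proof}

\subsection{The Shapley value}

\begin{thm}\label{even}
For a real number $p\geq1$ the following are equivalent.
\begin{enumerate}
\item $p$ is an even integer.
\item The $p$-energy game of every graph is convex.
\item The Shapley value is in the core of the $p$-energy game of every graph.
\end{enumerate}
Moreover, if $p$ is not an even integer, there are connected bipartite graphs $G_n$, each with a vertex $y$, such that $\varphi_y/\Delta_y(V(G_n))\to\infty$.
\end{thm}

The proof uses a pendant path to lower the exponent from $p$ to a number between $0$ and $2$.

\begin{lem}\label{path}
Let $p=2\ell+r$, where $\ell\geq0$ is an integer and $0<r<2$. Let $y=y_0,y_1,\dots,y_\ell=z$ be a path in a graph $H$ such that $y_0,\dots,y_{\ell-1}$ lie on no other edges. Then
$$9^{-\ell}\bigl(\En_{r,H}(z)-9\bigr)\leq\En_{p,H}(y)\leq9^\ell\,\En_{r,H}(z)+3^p.$$
\end{lem}

\begin{proof}
Let $f$ be an eigenvector of $H$ with eigenvalue $\lambda$. The eigenvalue equations along the path give $f(z)=\chi(\lambda)f(y)$, where $\chi$ is the characteristic polynomial of the path on $\ell$ vertices ($\chi=1$ if $\ell=0$). It is monic of degree $\ell$, with its roots in $(-2,2)$. So for $|\lambda|\geq3$ we have $(|\lambda|/3)^\ell\leq|\chi(\lambda)|\leq(3|\lambda|)^\ell$, and hence
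$$9^{-\ell}|\lambda|^rf(z)^2\leq|\lambda|^pf(y)^2\leq9^\ell|\lambda|^rf(z)^2.$$
Now sum over an orthonormal eigenbasis. The eigenvalues with $|\lambda|<3$ contribute at most $3^p$ to $\En_{p,H}(y)$ and at most $9$ to $\En_{r,H}(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{even}]
If $p$ is even, then $w(S)=\Tr A_S^p$ counts the closed walks of length $p$ inside $S$. Thus $w$ is a sum of games of the form $S\mapsto\one_{\{T\subset S\}}$, each of which is convex. So (1) implies (2), and (2) implies (3) by \cite{Sha}. In view of \eqref{cap}, the last assertion shows that (3) implies (1). It remains to prove that assertion.

\emph{The graphs.} Write $p=2\ell+r$ as in Lemma \ref{path}, and let $n\geq10$. Take disjoint sets $Q_0,Q_1,\dots,Q_n$ with $|Q_0|=n$ and $|Q_j|=4n^2$ for $j\geq1$. Add vertices $z,z_1,\dots,z_n,z_*$ and join
$$z\ \text{ to }\ Q_0,\qquad z_j\ \text{ to }\ Q_0\cup Q_j,\qquad z_*\ \text{ to }\ Q_1\cup\dots\cup Q_n.$$
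Finally attach a pendant path $y=y_0,\dots,y_\ell=z$, so that $y=z$ if $\ell=0$. The resulting graph $G_n$ is connected and bipartite. We show that the $r$-energy of $z$ is small in $G_n$, but large in a typical induced subgraph which omits $z_*$.

\emph{The grand coalition.} Put $h=\frac1n(\delta_{z_1}+\dots+\delta_{z_n}-\delta_{z_*})$ and $f=\delta_z-h$. Then $Ah=\one_{Q_0}$. Hence $Af=\delta_{y_{\ell-1}}$ if $\ell\geq1$, and $Af=0$ if $\ell=0$. In the Euclidean norm,
$$\|h\|^2\leq2/n,\qquad\|Ah\|^2=n,\qquad\|f\|^2\leq2,\qquad\|Af\|\leq1.$$
Since $0<r<2$, H\"older's inequality gives $g^T|A|^rg\leq\|g\|^{2-r}\|Ag\|^r$ for every vector $g$. Therefore
$$\En_{r,G_n}(z)\leq2f^T|A|^rf+2h^T|A|^rh\leq4+4n^{r-1}.$$
By Lemma \ref{path} and \eqref{pmarg}, and again because $0<r<2$,
\begin{equation}\label{small}
0<\Delta_y(V(G_n))=O(1+n^{r-1})=o(n^{r/2}).
\end{equation}

\emph{A typical coalition.} Call $R$ \emph{good} if it contains $y_1,\dots,y_\ell$, omits $z_*$, and $q_j:=|Q_j\cap R|\geq|Q_j|/4$ for all $0\leq j\leq n$. For a good $R$ let $H=G_n[R\cup\{y\}]$, with adjacency matrix $A(H)$, and put
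$$g=\frac1{q_0}\one_{Q_0\cap R}-\sum_{j=1}^n\frac1{q_j}\one_{Q_j\cap R}.$$
The sum of $g$ over the neighbours of $z$ is $1$, and its sum over the neighbours of any $z_j$ is $0$. As $z_*$ is absent, $A(H)g=\delta_z$. Also $\|g\|^2=\sum_{j=0}^n1/q_j\leq5/n$.

It follows that the spectral measure $\nu$ of $A(H)$ at $\delta_z$ has no atom at $0$ and satisfies $\int\lambda^{-2}d\nu\leq5/n$. Jensen's inequality for the convex function $s\mapsto s^{-r/2}$ gives
$$\En_{r,H}(z)=\int|\lambda|^rd\nu\geq(n/5)^{r/2}.$$
Applying \eqref{pmarg} and Lemma \ref{path} to $H$, we obtain $\Delta_y(R)\geq9^{-\ell}((n/5)^{r/2}-9)$.

Let $t\in[\frac12,\frac34]$. By Chebyshev's inequality, $R_t$ contains less than a quarter of $Q_j$ with probability at most $4/|Q_j|$. These bounds add up to $5/n\leq\frac12$. So $R_t$ is good with probability at least $2^{-\ell}\cdot\frac14\cdot\frac12$. All marginal contributions are nonnegative by \eqref{pmarg}, so \eqref{owen} gives
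$$\varphi_y\geq2^{-\ell-5}\,9^{-\ell}\bigl((n/5)^{r/2}-9\bigr).$$
Comparing with \eqref{small} completes the proof.
\end{proof}

\section{Examples}

We return to $p=1$. The first example is a small counterexample to \cite[Conjecture 3.10]{AA}.

\begin{exa}[The graph $K_{2,5}$]\label{K25}
Recall that $\En(K_{i,j})=2\sqrt{ij}$. Let $u,u'$ be the two vertices of degree $5$ in $K_{2,5}$, and order the seven vertices at random. With probability $(6-j)/42$, the predecessors of $u$ are $j$ vertices of degree $2$, and $u$ contributes $2\sqrt j$. With probability $(j+1)/42$, they are $u'$ and $j$ vertices of degree $2$, and $u$ contributes $2(\sqrt2-1)\sqrt j$. Hence
$$\varphi_u=\frac1{21}\sum_{j=1}^5\sqrt j\,\bigl(6-j+(\sqrt2-1)(j+1)\bigr)=1.7735\ldots$$
By symmetry and efficiency, each vertex of degree $2$ receives $(2\sqrt{10}-2\varphi_u)/5$. If $S$ consists of $u$ and three vertices of degree $2$, then
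$$\varphi(S)=\frac{6\sqrt{10}-\varphi_u}5=3.4400\ldots<3.4641\ldots=2\sqrt3=w(S).$$
\end{exa}

The second example completes the proof of Theorem \ref{edge}. It relies on the following lemma, by which a large set of vertices with a common neighbourhood acts as a linear constraint.

\begin{lem}\label{heavy}
Let $M=\left(\begin{smallmatrix}B&\Gamma\\\Gamma^T&0\end{smallmatrix}\right)$ be symmetric. Let $\Pi$ be the projection onto the orthogonal complement of the range of $\Gamma$, and let $s$ be the least nonzero singular value of $\Gamma$, with $s=\infty$ if $\Gamma=0$. Then
$$0\leq\|M\|_1-2\|\Gamma\|_1-\|\Pi B\Pi\|_1\leq\Tr(B^2)/s.$$
\end{lem}

\begin{proof}
We may assume $\Gamma\neq0$. Let $\Pi'=I-\Pi$. Applying both parts of Proposition \ref{facts}(3),
$$\|M\|_1\geq\|\Pi B\Pi\|_1+\left\|\begin{pmatrix}\Pi'B\Pi'&\Gamma\\\Gamma^T&0\end{pmatrix}\right\|_1\geq\|\Pi B\Pi\|_1+2\|\Gamma\|_1.$$
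For the upper bound put $Z=\Pi'B(I-\frac12\Pi')$ and $L=\left(\begin{smallmatrix}Z&\Gamma\\0&0\end{smallmatrix}\right)$. Then $M=(\Pi B\Pi\oplus0)+L+L^T$ and $\Tr ZZ^T\leq\Tr B^2$. Proposition \ref{facts}(4), applied on the range of $\Gamma$, gives
$$\|L\|_1=\Tr(\Gamma\Gamma^T+ZZ^T)^{1/2}\leq\|\Gamma\|_1+\Tr(B^2)/(2s).$$
The triangle inequality finishes the proof.
\end{proof}

\begin{exa}[Edges receiving almost $3/2$]\label{sharp}
We construct an edge $uv$ which behaves in $R_t$ like an isolated edge when $t<\frac12$, and like an edge of a large balanced complete bipartite graph when $t>\frac12$. The switch is modelled on the tribes function of Ben-Or and Linial \cite{BL}.

Let $k\geq2$. The \emph{main} vertices are $u$, $v$ and two arrays $(x_{ij})$ and $(x'_{ij})$, where $1\leq i\leq2^k$ and $1\leq j\leq k$. Join every vertex of $W=\{u\}\cup\{x_{i1}\}_i$ to every vertex of $W'=\{v\}\cup\{x'_{i1}\}_i$. For every $i$ and every $j<k$, add a group of $N$ new vertices adjacent exactly to $x_{ij}$ and $x_{i,j+1}$. Do the same for the second array. The graph is connected and bipartite, and $\varphi_u=\varphi_v$ by symmetry.

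\emph{The limit $N\to\infty$.} Fix $k$ and $t\in(0,1)$. With probability tending to $1$, the set $R_t$ contains at least $tN/2$ vertices of each group. Let $R$ be any set with this property, and let $T$ be its set of main vertices. Apply Lemma \ref{heavy} to the subgraph induced by $R$, with $B$ the block indexed by $T$. The columns of $\Gamma$ are the indicator vectors of the sets $\{x_{ij},x_{i,j+1}\}\cap T$ and $\{x'_{ij},x'_{i,j+1}\}\cap T$, each repeated at least $tN/2$ times. Hence $s\to\infty$, uniformly over such $R$.

A vector orthogonal to these columns, extended by zero outside $T$, is a multiple of $(1,-1,1,\dots)$ on each row of each array. So it vanishes on every row not contained in $T$. Let $k\alpha$ and $k\alpha'$ be the numbers of rows of the two arrays which are contained in $T$. Let $\sigma_u,\sigma_v$ be the indicators of $u\in T$ and $v\in T$. Then $\Pi\one_{W\cap T}$ and $\Pi\one_{W'\cap T}$ have disjoint supports, and their squared norms are $\sigma_u+\alpha$ and $\sigma_v+\alpha'$. Since $B=\one_{W\cap T}\one_{W'\cap T}^T+\one_{W'\cap T}\one_{W\cap T}^T$, we get
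$$\|\Pi B\Pi\|_1=2\sqrt{(\sigma_u+\alpha)(\sigma_v+\alpha')}.$$

The norm $\|\Gamma\|_1$ does not depend on $\sigma_u$. Also $0\leq\Delta_u\leq2\sqrt{2^k+1}$ at every coalition, by \eqref{marg}. So bounded convergence and independence give
$$\lim_{N\to\infty}\varphi_u=\int_0^1f_k(t)\,dt,\qquad f_k(t)=2\,\Ex\bigl(\sqrt{\alpha+1}-\sqrt\alpha\bigr)\;\Ex\sqrt{\alpha'+\sigma_v}.$$

\emph{The limit $k\to\infty$.} The variables $k\alpha$ and $k\alpha'$ are binomial with parameters $2^k$ and $t^k$. Thus $\alpha$ and $\alpha'$ have mean $\mu=(2t)^k/k$ and variance at most $\mu$. Bounding the first expectation by $1$ gives
$$f_k(t)\leq2(t+\sqrt\mu).$$
For $0<\rho<1$, Chebyshev's inequality for the event $\alpha<(1-\rho)\mu$ gives
$$f_k(t)\leq2\Bigl(\frac1{\rho^2\mu}+\frac1{2\sqrt{(1-\rho)\mu}}\Bigr)\sqrt{\mu+1}.$$
Using the first bound when $\mu\leq1$, and the second with $\rho=\frac12$ otherwise, we see that $f_k\leq14$.

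If $t<\frac12$, then $\mu\to0$ and $\limsup_kf_k(t)\leq2t$. If $t>\frac12$, then $\mu\to\infty$ and, since $\rho$ is arbitrary, $\limsup_kf_k(t)\leq1$. By the reverse Fatou lemma,
$$\limsup_{k\to\infty}\ \lim_{N\to\infty}(\varphi_u+\varphi_v)\leq2\Bigl(\frac14+\frac12\Bigr)=\frac32.$$
\end{exa}

\section{Conclusions and further questions}

In the energy game, the vertex energy is the only core payoff that survives replication of the players. The Shapley value is in the core for all graphs only at even exponents, where the $p$-energy counts closed walks.

Let $c$ be the largest constant such that $\varphi(S)\geq c\,\En(G[S])$ for every coalition of every energy game. Theorems \ref{approx} and \ref{edge} give
$$\frac23-\frac{\sqrt2}{24}\leq c\leq\frac34.$$
We do not know whether $c=3/4$, that is, whether edges are the worst coalitions. It would also be of interest to know for which $p$ the Shapley value is in the core of the $p$-energy game of every tree, since all our examples contain cycles.

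\end{document}
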